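\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sd}{\succsim^{SD}}

\begin{document}

\title{A Single Obstruction for Housing Markets with Fractional Endowments on Minimally Rich Strict Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Housing markets\sep Fractional endowments\sep Preference domains\sep Strategyproofness

\emph{JEL}: C78, D47, and D71
\end{keyword}

\begin{abstract}
Aziz (2015) showed that individual rationality, efficiency, and weak strategyproofness, all in the sense of stochastic dominance, are incompatible when agents own fractions of houses. We ask on which domains of strict preferences the three axioms can be met for all endowments, with no restriction on supplies. We give a complete answer for minimally rich domains, in which every house can be ranked first. The axioms are compatible if and only if no three admissible rankings order three houses as $cab$, $acb$, and $abc$, which is the pattern in Aziz's counterexample. We classify the minimally rich domains that avoid this pattern and construct a mechanism for each of them. For two agents the same criterion holds on every strict domain, and it yields full strategyproofness.
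\end{abstract}

\maketitle

\section{Introduction}

In a housing market, agents own houses and exchange them without money. If each agent owns one whole house and preferences are strict, Top Trading Cycles is individually rational, efficient, and strategyproof~\cite{SS74,Roth82}. Athanassoglou and Sethuraman~\cite{AS11} let agents own fractions of houses, such as time-shares or probabilities. Individual rationality and efficiency can then be combined with several notions of fairness~\cite{AS11,YZ20}. Incentives are the difficulty: Aziz~\cite{Aziz15} proved that the two properties are incompatible even with weak strategyproofness.

That theorem leaves open where efficient, voluntary, and truthful exchange of fractions is possible. Positive results in related exchange models restrict the endowments~\cite{BKP22} or rely on large indifference classes~\cite{MW21}. We keep endowments arbitrary and preferences strict, and ask which sets of rankings admit a mechanism.

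The manipulations in~\cite{Aziz15} use three rankings of three houses, of the form $cab$, $acb$, $abc$. We call this pattern a \emph{sweep}, since $c$ passes through a pair whose order is fixed. Our main result (Theorem~\ref{th:main}) is that on minimally rich domains the sweep is the only obstruction, for any number of agents and houses. The proof shows that every such domain without a sweep can be built from cyclic shifts of a ranking and one exceptional domain on four houses, and it constructs a mechanism for all domains built in this way. The same criterion holds for connected domains (Corollary~\ref{cor:conn}). For two agents it holds on all strict domains, and full strategyproofness is then attainable whenever weak strategyproofness is (Theorem~\ref{th:two}). We also identify the domains of largest cardinality that admit a mechanism, among all strict domains (Corollary~\ref{cor:size}).

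The closest earlier work concerns random assignment without endowments~\cite{BM01}, under strategyproofness, efficiency, and equal treatment of equals. Liu and Zeng~\cite{LZ19} show that a connected domain admitting such a rule consists of tiers of at most two objects. Their ``elevating'' configuration is a local form of the sweep. Liu~\cite{Liu20} shows that the probabilistic serial rule is strategyproof on sequentially dichotomous domains, which are maximal for that particular rule. Theorem~\ref{th:main} concerns all mechanisms and all endowments, and its class of domains strictly contains Liu's. For whole houses, Goel and Tamura~\cite{GT25} characterize the domains on which Top Trading Cycles is the unique rule with its three properties.

\section{Preliminaries}

\subsection{Model}

There is a finite set $N$ of agents and a set $H$ of $m$ houses. A \emph{ranking} is a strict linear order on $H$, written as a word from best to worst. Its \emph{top sets} are its nonempty initial segments. A \emph{domain} $\D$ is a nonempty set of rankings, and $\D|X$ is the set of their restrictions to $X\subseteq H$.

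Agent $i$ has a ranking $R_i\in\D$ and owns $e_i(h)\ge0$ units of house $h$. The supply of $h$ is $q(h)=\sum_i e_i(h)$. As in~\cite{Aziz15}, neither the supplies nor the agents' totals need be integers. An \emph{assignment} is a nonnegative matrix $x$ with $\sum_i x_i(h)=q(h)$ for all $h$. We write $x_i(S)=\sum_{h\in S}x_i(h)$, and say that $i$ \emph{holds} $h$ if $x_i(h)>0$. A \emph{mechanism on $\D$} returns an assignment for every $N$, every $e$, and every profile in $\D^N$.

\subsection{Properties of allocations and mechanisms}

We write $x_i\sd_R y_i$ if $x_i(S)\ge y_i(S)$ for every top set $S$ of $R$. Below, $x$ is the outcome at an arbitrary profile, and $x'$ is the outcome after an arbitrary agent $i$ changes her report from $R_i$ to another ranking in $\D$.
\begin{itemize}
\item \emph{SD-individual rationality (SD-IR)}: $x_j\sd_{R_j}e_j$ for all $j$. This implies $x_j(H)=e_j(H)$ for all $j$.
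\item \emph{SD-efficiency}: no assignment $y\ne x$ has $y_j\sd_{R_j}x_j$ for all $j$.
\item \emph{SD-strategyproofness}: $x_i\sd_{R_i}x_i'$.
\item \emph{Weak SD-strategyproofness}: $x_i'\sd_{R_i}x_i$ implies $x_i'=x_i$.
\item \emph{Non-bossiness}: $x_i'=x_i$ implies $x'=x$.
\item \emph{Anonymity}: renaming the agents, together with their rankings and endowments, renames their allocations.
\end{itemize}

Draw an arc $g\to h$ if some holder of $g$ prefers $h$ to $g$, and call a directed cycle an \emph{improving cycle}. An assignment $x$ is SD-efficient if and only if it has no improving cycle. The argument of~\cite{BM01} applies to arbitrary supplies. A small trade along a cycle is an improvement. If there is no cycle, list the houses so that all arcs point to earlier houses, and suppose that $y\neq x$ dominates $x$. At the first house on which they differ, some agent gets less in $y$. She must then get more of a house that she prefers, and that house comes earlier, a contradiction.

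\subsection{Properties of domains}

A domain is \emph{minimally rich} if every house is first in one of its rankings. It is \emph{sweep-free} if there are no houses $a,b,c$ with $\{cab,acb,abc\}\subseteq\D|\{a,b,c\}$. Both properties pass to restrictions.

We use two kinds of \emph{basic} domains, up to renaming of houses.
\begin{itemize}
\item The \emph{rotation domain} on $\mathbb Z_k$, for $k\ge2$, consists of the $k$ rankings $t,t+1,\dots,t-1$.
\item The \emph{pinwheel} on $\mathbb Z_4$ consists of the four rankings $t,t+1,t-1,t+2$. With $a,b,c,d$ standing for $0,1,3,2$, it is $\{abcd,\ bdac,\ cadb,\ dcba\}$. This set is known from the study of Condorcet domains~\cite{DK13}.
\end{itemize}
\emph{Nested} domains are defined recursively. The domain on one house is nested. Suppose that $H$ is partitioned into parts, and that we are given a basic domain on the set of parts and a nested domain on each part. Order the parts by any ranking of the basic domain, and order each part by any ranking of its own domain. The set of all resulting rankings is nested.

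\begin{example}[Nested domains]
Let the houses be the weeks of the year at two resorts. An agent first decides which resort she prefers. At each resort she has an ideal week, and ranks the weeks by how long after it they come. These rankings form a nested domain.

If every partition has two parts, we call the nested domain \emph{binary}. The binary nested domains are the sequentially dichotomous domains of~\cite{Liu20}, which go back to group-separable preferences~\cite{Inada64}.
\end{example}

\section{The results}

\begin{theorem}\label{th:main}
For a minimally rich domain $\D$ of strict rankings, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is an SD-IR, SD-efficient, and weakly SD-strategyproof mechanism on $\D$.
\item There is such a mechanism for markets with two agents who each own one unit in total.
\item $\D$ is sweep-free.
\item $\D$ is contained in a nested domain.
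\end{enumerate}
The mechanism in (i) can then be chosen anonymous and non-bossy. The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold without minimal richness.
\end{theorem}

The implication (i)$\Rightarrow$(ii) is trivial. The next three subsections prove the others.

\subsection{A sweep rules out every mechanism}

This step is the argument of~\cite{Aziz15} with the inactive agents removed; compare also~\cite{Son99}.

\begin{proof}[Proof of (ii)$\Rightarrow$(iii)]
Suppose that $\D$ has a sweep on $a,b,c$. Let $e_1=\frac12a+\frac12b$ and $e_2=\frac12a+\frac12c$, and let the agents report $cab$ and $abc$. Agent 1 must hold $a$ or $b$, so SD-efficiency forbids agent 2 to hold $c$. Hence $x_1=\frac12c+\lambda a+(\frac12-\lambda)b$ for some $\lambda\in[0,\frac12]$.

If $\lambda<\frac12$, let agent 1 report $acb$. By SD-IR both agents keep half of $a$, and by SD-efficiency she gets $\frac12a+\frac12c$. This is a strict improvement for her.

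If $\lambda=\frac12$, let agent 2 report $acb$. By SD-IR she gets none of $b$, and by SD-efficiency she gets all of $a$. This is a strict improvement for her.
\end{proof}

\subsection{The structure of sweep-free domains}

A \emph{block} of $\D$ is a nonempty set of houses that is consecutive in every ranking of $\D$. A domain on at least two houses is \emph{prime} if its only blocks are $H$ and the singletons. The \emph{disagreement graph} of two rankings joins two houses if the rankings order them differently. The following lemma is in the spirit of Gallai's modular decomposition~\cite{Gal67}.

\begin{lemma}\label{lem:block}
Let $\D$ be sweep-free and let $R,R'\in\D$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $R$ and $R'$ disagree on $a,b$, and that both put $c$ above $a$ and $b$, or both put $c$ below $a$ and $b$. Then no ranking in $\D$ puts $c$ between $a$ and $b$.
\item Every component of the disagreement graph of $R$ and $R'$ is a block.
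\item If $\D$ is prime and $R\ne R'$, then $H$ is their only common top set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Adding $acb$ or $bca$ to either $\{abc,bac\}$ or $\{cab,cba\}$ produces a sweep.

(b) Let $ab$ be an edge of a component $K$, and let $c\notin K$. The two rankings agree on $c,a$ and on $c,b$. So neither puts $c$ between $a$ and $b$, and (a) applies. Thus every ranking in $\D$ puts $c$ on the same side of both ends of each edge of $K$, and hence on one side of all of $K$.

(c) By (b) the disagreement graph is connected, and no edge leaves a common top set.
\end{proof}

\begin{lemma}\label{lem:prime}
A prime, minimally rich, sweep-free domain is basic.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:block}(c), each house $h$ is first in exactly one ranking, which we denote by $R^h$.

Suppose first that, whenever $b$ is second in $R^a$, the rankings $R^a$ and $R^b$ agree on $H\setminus\{a\}$. By Lemma~\ref{lem:block}(c) they have different last houses, so $a$ is last in $R^b$. Thus $\D$ is closed under moving the first house to the end. Having $m$ rankings, it is a rotation domain.

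Otherwise, fix $a$ and $b$ for which this fails. We show that $\D$ is the pinwheel.

\emph{Finding a pinwheel.} Let $K$ be a component with at least two houses of the disagreement graph of $R^a$ and $R^b$ on $H\setminus\{a\}$. It does not contain $b$. It is a block of $\D|(H\setminus\{a\})$, but not of $\D$. Hence some ranking puts $a$ between two houses of $K$, and therefore between the ends $c,d$ of an edge. Restrict attention to $P=\{a,b,c,d\}$, named so that $R^a$ reads $abcd$. We apply Lemma~\ref{lem:block}(a) repeatedly.

Comparing $R^a$ with $R^b$ shows that $b$ is never between $c$ and $d$. Since $a$ sometimes is, $R^b$ does not put $a$ above both. So $R^b$ reads $bdac$ or $bdca$. In either case, $d$ is never between $a$ and $c$:
\begin{itemize}
\item If $R^b$ reads $bdac$, comparison with $R^a$ shows that $c$ is never between $a$ and $b$. In $R^d$, house $c$ is above $b$ and therefore above $a$. So $R^b$ and $R^d$ contain $dac$ and $dca$.
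\item If $R^b$ reads $bdca$, then $acd$ and $dca$ both occur, and so does one of $cad$ and $dac$.
\end{itemize}
It follows that $R^c$ reads $cadb$. Comparing $R^a$ with $R^c$ shows that $a$ is never between $b$ and $d$, so $R^d$ reads $dcba$. Comparing $R^c$ with $R^d$ shows that $c$ is never between $a$ and $b$, so $R^b$ reads $bdac$. Since $\D|P$ contains $abcd$ and $bdac$, it is prime. By Lemma~\ref{lem:block}(c) it consists of just these four rankings.

\emph{Adding one house.} The next argument applies to any set $P$ on which $\D$ restricts to a pinwheel. Let $z\notin P$, and let $p$ be the best house of $P$ in $R^z$. Then $R^z$ and $R^p$ agree on $P$. Let $T$ be the set of houses of $P$ above $z$ in $R^p$. By Lemma~\ref{lem:block}(b), $T\cup\{z\}$ is a block of $\D|(P\cup\{z\})$. So $T$ is a block of $\D|P$, and there are two cases.

If $T=\{p\}$, we call $z$ a \emph{twin} of $p$. Then $\{p,z\}$ is a block of $\D|(P\cup\{z\})$.

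If $T=P$, we call $z$ \emph{remote}. We claim that $P$ is then a block of $\D|(P\cup\{z\})$. By symmetry let $p=a$, so that $zabcd$ and $abcdz$ both occur. If a ranking puts $z$ inside $P$, the part of $P$ above $z$ must be a proper final segment of $abcd$, for otherwise there is a sweep. No such segment is a top set of $bdac$. Hence $R^b$ reads $bdacz$, and the claim follows from Lemma~\ref{lem:block}(b) applied to $R^a$ and $R^b$.

\emph{There are no further houses.} Let $z$ be a twin of $p$. The domain also restricts to a pinwheel on $P'=(P\setminus\{p\})\cup\{z\}$, with $z$ in the role of $p$. Consider a house $w\notin P\cup\{z\}$, and let $p'$ be the best house of $P$ in $R^w$.

If $w$ is a twin of $p'\ne p$, then $R^{p'}$ puts $w$ above the two houses of $P\setminus\{p,p'\}$. So $w$ is a twin of $p'$ relative to $P'$ too. In every ranking, $w$ thus compares with $p$ and with $z$ as $p'$ does, and so it is on the same side of both.

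If $w$ is remote, then $R^{p'}$ puts the houses of $P\setminus\{p,p'\}$ between the best house of $P'$ and $w$. So $w$ is remote relative to $P'$ too. In every ranking, $w$ is thus on one side of all of $P\cup\{z\}$.

Let $B_p$ consist of $p$ and its twins. We have shown that each $B_p$ is a block of $\D$, and that so is their union. Since $\D$ is prime, each $B_p$ is a singleton and $H=P$.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(iv)]
We use induction on $m$. The case $m=1$ is trivial, and Lemma~\ref{lem:prime} covers prime domains. Otherwise take a block $B$ with $1<|B|<m$ and a house $b\in B$. By induction, $\D|B$ and $\D|((H\setminus B)\cup\{b\})$ are contained in nested domains. Substituting the first for the house $b$ in the second gives a nested domain containing $\D$.
\end{proof}

\subsection{A mechanism for every nested domain}

Call a mechanism \emph{good} if it is anonymous, SD-IR, and SD-efficient, and satisfies
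\begin{equation}\label{eq:firm}
x_i'\sd_{R_i}x_i\quad\Longrightarrow\quad x'=x.
\end{equation}
Condition~\eqref{eq:firm} is weak SD-strategyproofness together with non-bossiness. We construct good mechanisms for the basic domains and then compose them. The first construction rations net purchases uniformly, in the spirit of the uniform rule~\cite{Spr91}.

\begin{lemma}\label{lem:rot}
Every rotation domain has a good mechanism that is also SD-strategyproof.
\end{lemma}

\begin{proof}
Let $w(h)$ be the sum of $e_j(H)$ over the agents who rank $h$ first. The numbers $w(h)-q(h)$ add up to zero. Hence there is a house $s$ from which all their cyclic partial sums are nonnegative: start just after a minimum of the partial sums. Take the least such $s$, and process the houses in the order $s,s+1,\dots,s-1$.

Agent $j$ enters at her first choice with demand $e_j(H)$. Let $r_j(h)$ be her unmet demand on reaching $h$, with $r_j(h)=0$ before she enters. She receives
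\[
x_j(h)=\min\{r_j(h),\ e_j(h)+\lambda_h\},
\]
where $\lambda_h\ge0$ is chosen so that these amounts add up to $q(h)$. This is possible because the sum is at most $q(h)$ at $\lambda_h=0$, while $\sum_j r_j(h)\ge q(h)$ by the choice of $s$.

After the last house, all demand is met. So $p_j(h)=r_j(h)-x_j(h)$ is the amount that $j$ receives of houses she ranks below $h$. Let $S$ be her top set ending in $h$. Either $p_j(h)=0$ and $x_j(S)=e_j(H)$, or she receives $e_j(g)+\lambda_g$ of every $g\in S$. This proves SD-IR. Every arc points to a house processed earlier, which proves SD-efficiency. Anonymity is clear.

Let $i$ change her report, and use primes for the new run, which may start elsewhere. Put
\[
\Delta(h)=\sum_{j\ne i}\bigl(p_j(h)-p_j'(h)\bigr)^+ .
\]
For $j\ne i$ we have $r_j(h)-r_j'(h)=p_j(h-1)-p_j'(h-1)$; both sides vanish if $h$ is her first choice. We claim that
\begin{align}
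\Delta(h)&\le\Delta(h-1)+x_i(h)-x_i'(h)&&\text{if }\lambda_h'\ge\lambda_h,\label{eq:up}\\
\Delta(h)&\le\Delta(h-1)&&\text{if }\lambda_h'<\lambda_h.\label{eq:down}
\end{align}
We drop the argument $h$. In the first case $x_j-x_j'\le(r_j-r_j')^+$, and therefore $(p_j-p_j')^+\le(r_j-r_j')^++x_j'-x_j$. Summing over $j\ne i$ gives~\eqref{eq:up}. In the second case, $p_j=(r_j-e_j-\lambda)^+$ gives $(p_j-p_j')^+\le(r_j-r_j')^+$, and~\eqref{eq:down} follows.

Now $\Delta(s-1)=0$. Until $i$ enters in the truthful run we have $x_i(h)=0$, so $\Delta$ stays zero. Let $S$ be her true top set ending in $h$. If $p_i(h)=0$, then $x_i(S)=e_i(H)\ge x_i'(S)$. Otherwise $x_i(g)=e_i(g)+\lambda_g$ for all $g\in S$, so $x_i(g)\ge x_i'(g)$ whenever $\lambda_g'<\lambda_g$. The inequality in~\eqref{eq:up} then holds throughout $S$, and summing gives $0\le\Delta(h)\le x_i(S)-x_i'(S)$. This proves SD-strategyproofness.

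Finally, if $x_i'=x_i$, then \eqref{eq:up} and~\eqref{eq:down} give $\Delta\equiv0$, that is, $p_j\le p_j'$ for all $j\ne i$. Exchanging the two runs gives equality, so $x'=x$.
\end{proof}

\begin{lemma}\label{lem:pin}
The pinwheel has a good mechanism.
\end{lemma}

\begin{proof}
An agent has \emph{type} $t$ if she reports $t$ first. Types $0,1,2,3$ report
\[
0132,\qquad 1203,\qquad 2310,\qquad 3021.
\]
The mechanism starts from $e$ and performs a sequence of steps. The \emph{swap} $[g,h]$ has two sides: all current holdings of $g$ by agents who prefer $h$, and all current holdings of $h$ by agents who prefer $g$. The sides exchange the smaller of their totals, and agents on the same side trade the same fraction of their holdings. A swap is \emph{void} if a side is empty. Step $Z$ works in the same way with four sides: for each $t$, agents of type $t$ give up $t+1$ and receive $t$.

House $g$ is \emph{on sale} if an agent of type $g+1$ or $g+2$ holds it. These are exactly the types that prefer $g+1$ to $g$, and also exactly those that prefer $g+2$ to $g$.

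\emph{The mechanism.} Perform $[1,3]$ and $[0,2]$. Afterwards at most one house of each of these pairs is on sale. Choose $u$ such that $u-1$ is not on sale, and perform
\[
[u,u+1],\quad[u+1,u+2],\quad[u+2,u+3],\quad[u+3,u],\quad Z.
\]

\emph{The choice of $u$ is irrelevant, and all swaps are void just before $Z$.} Call $t$ \emph{admissible} if neither $t+2$ nor $t+3$ is on sale after the first two steps. We claim that all swaps are void after the three steps $[t,t+1]$, $[t+1,t+2]$, $[t+2,t+3]$.

By symmetry take $t=2$. At the outset only types $0,3$ hold house $0$, and only types $0,1$ hold house $1$. The steps are $[2,3]$, $[3,0]$, $[0,1]$. Type $2$ never acquires its worst house $0$, so house $1$ never goes on sale. Hence $[1,2]$ and $[1,3]$ are void at the end. After $[2,3]$, either house $2$ is not on sale, or no agent of type $1$ or $2$ holds house $3$. Either condition persists, because $[3,0]$ gives house $3$ only to type $3$. Under the second, house $0$ never goes on sale. Hence $[2,3]$ and $[0,2]$ are void at the end. The last step leaves $[0,1]$ void. It gives house $0$ only to type $0$, so $[3,0]$ stays void. This proves the claim.

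If $u+2$ is not on sale, then $u$ is admissible and the last of the four displayed swaps is void. If $u$ is not on sale, then $u+1$ is admissible and the first is void. So every choice of $u$ reproduces the three steps of some admissible $t$. If $t$ and $t+1$ are both admissible, the choice $u=t$ reproduces both. If $t$ and $t+2$ are both admissible, then all four values are. Hence the outcome does not depend on $u$. In particular, the mechanism commutes with shifts of $\mathbb Z_4$.

\emph{SD-IR, anonymity, and SD-efficiency.} The first two are clear. Step $Z$ hands out only first choices, so all swaps are void after it as well. Suppose that an improving cycle remains and contains a house $g$ on sale. An arc into $g$ from $g+1$ or $g+2$ would give a nonvoid swap. So the predecessor of $g$ is $g-1$, which is then on sale too. Repeating this, all houses are on sale, and $[0,2]$ is not void. Hence no house of the cycle is on sale. Each of its arcs is then $g\to g-1$, with a holder of type $g-1$. This is impossible after $Z$.

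\emph{Condition~\eqref{eq:firm} for opposite types.} By symmetry it suffices to consider an agent $i$ of type $0$ who reports type $2$. These rankings are reverses of each other. So SD-IR and $x_i'\sd_{R_i}x_i$ imply $x_i'=x_i=e_i$, and $i$ trades in neither run. A step in which she does not trade has the same effect as in the market without her, and the choice of $u$ remains valid there. Hence $x'=x$.

\emph{Condition~\eqref{eq:firm} for adjacent types.} By symmetry, let $x$ and $y$ be the outcomes when $i$ reports types $0$ and $1$, and call the runs $X$ and $Y$. We must consider manipulations in both directions. Step $[1,3]$ leads to the same holdings $z$ in both runs. Whether $1$ or $3$ is then on sale is also the same. So both runs may continue in the same order:
\begin{align*}
\text{(I)}\quad&[0,2],\ [0,1],\ [1,2],\ [2,3],\ [3,0],\ Z&&\text{if $3$ is not on sale;}\\
\text{(II)}\quad&[0,2],\ [2,3],\ [3,0],\ [0,1],\ [1,2],\ Z&&\text{if $1$ is not on sale.}
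\end{align*}
The table shows what $i$ gives up and receives if she trades.
\[
\begin{array}{c|ccc|cc|c}
&[0,2]&[0,1]&[2,3]&[1,2]&[3,0]&Z\\\hline
X&2\to0&1\to0&2\to3&2\to1&3\to0&1\to0\\
Y&0\to2&0\to1&3\to2&2\to1&3\to0&2\to1
\end{array}
\]
It suffices to establish the following.
\begin{quote}
$(*)$ Agent $i$ does not trade in $[0,2]$, $[0,1]$, or $[2,3]$ in either run, nor in step $Z$ of $X$.
\end{quote}
Indeed, under $(*)$ the holdings just before $Z$ coincide. If $i$ traded in step $Z$ of $Y$, she would hold $2$ while an agent of type $2$ holds $3$. Then $[2,3]$ would not be void just before $Z$ in $X$, which is impossible. So $x=y$.

If $x_i$ weakly dominates $y_i$ for type $1$, then $x_i(\{1,2\})\ge y_i(\{1,2\})$. Each trade listed in $(*)$ lowers her amount of $\{1,2\}$ in $X$ or raises it in $Y$. The other trades leave it unchanged. So $(*)$ holds.

Now suppose that $y_i$ weakly dominates $x_i$ for type $0$. Then
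\begin{equation}\label{eq:dom}
y_i(0)\ge x_i(0)\qquad\text{and}\qquad y_i(2)\le x_i(2).
\end{equation}

\emph{Case 1: order (I).} Here $z_i(3)=0$, so in $Y$ agent $i$ never holds $3$ and never gains $0$. In $X$ she never loses $0$. By~\eqref{eq:dom}, none of her trades in either run involves house $0$. It remains to exclude a trade in step $[2,3]$ of $X$, before which the runs coincide. If she makes one, then by~\eqref{eq:dom} she must give up house $2$ in step $Z$ of $Y$. So an agent of type $3$ holds $0$ at that point, and already did so before $[2,3]$. But then $i$ trades in step $[3,0]$ of $X$, a contradiction.

\emph{Case 2: order (II), and in $Y$ agent $i$ trades in neither $[1,2]$ nor $Z$.} She never loses $2$ in $Y$ and never gains it in $X$. By~\eqref{eq:dom}, none of her trades involves house $2$. So the runs coincide up to and including $[3,0]$. Afterwards she can only gain $0$ in $X$ and only lose it in $Y$. By~\eqref{eq:dom} she does neither, and $(*)$ holds.

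\emph{Case 3: order (II), and in $Y$ agent $i$ trades in $[1,2]$ or $Z$.} Let $\bar x$ and $\bar y$ be the holdings after $[3,0]$. House $1$ is held in both as in $z$, and $\bar y_i(2)>0$. Since $x_i(0)\ge\bar x_i(0)$ and $y_i(0)\le\bar y_i(0)$, we contradict~\eqref{eq:dom} by proving $\bar x_i(0)>\bar y_i(0)$. We need two facts.
\begin{enumerate}[label=(\alph*)]
\item In $\bar y$, an agent of type $2$ or $3$ holds $0$. Consequently, no agent of type $0$ or $1$ holds $3$ in $\bar y$.
\item In $z$, an agent of type $2$ holds $0$ or $3$.
\end{enumerate}
If $i$ trades in $[1,2]$, then an agent on the other side acquired $1$ in $[0,1]$. That agent has type $2$ and holds $0$ in both $\bar y$ and $z$. If $i$ trades in $Z$, then at that point an agent of type $3$ holds $0$ and an agent of type $2$ holds $3$. The first holds $0$ in $\bar y$, since she had no $1$ to offer in $[0,1]$. The second holds $3$ or $0$ in $z$. This proves (a) and (b).

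Suppose that an agent of type $2$ or $3$ holds $0$ in $\bar x$. Then $\bar x_i(3)=0=\bar y_i(3)$. Moreover, $\bar x_i(2)\le z_i(2)\le\bar y_i(2)$. The first inequality is strict if $z_i(2)>0$, by (b), and the second is strict otherwise. Hence $\bar x_i(0)>\bar y_i(0)$.

Suppose instead that only types $0$ and $1$ hold $0$ in $\bar x$. In $[0,2]$, the side giving up $2$ is weakly smaller in $Y$ than in $X$, and the side receiving it is weakly larger. So every $j\ne i$ holds weakly less of $2$ after this step in $Y$ than in $X$. The same comparison then applies to $[2,3]$, and therefore $\bar y_j(2)\le\bar x_j(2)$. With (a), this gives $\bar y_j(0)\ge\bar x_j(0)$ for every $j\ne i$ of type $0$ or $1$. Types $2$ and $3$ together hold some of $0$ in $\bar y$ and none in $\bar x$. Hence again $\bar x_i(0)>\bar y_i(0)$.
\end{proof}

\begin{proof}[Proof of (iv)$\Rightarrow$(i)]
We show by induction that every nested domain has a good mechanism, which can then be restricted to $\D$. For one house, return the endowment. Otherwise proceed in three stages.
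\begin{enumerate}[label=\arabic*.]
\item Treat each part $B$ as a single house, with endowments $e_j(B)$. Apply Lemma~\ref{lem:rot} or~\ref{lem:pin} to obtain amounts $y_j(B)$.
\item In each part $B$, an agent with $y_j(B)<e_j(B)$ keeps the fraction $y_j(B)/e_j(B)$ of each of her holdings and puts the rest into a pool. The other agents keep their holdings and share the pool in proportion to $y_j(B)-e_j(B)$. Call the result $\hat e$. It depends only on $e$ and $y$, and $\hat e_j(B)=y_j(B)$.
\item In each part, run its good mechanism with endowment $\hat e$. Call the result $x$.
\end{enumerate}
This mechanism is anonymous. A top set of agent $j$ has the form $U\cup T$, where $U$ is a possibly empty union of her best parts and $T$ is a top set within her next part $B$. We have $x_j(U)=y_j(U)$ and
\[
x_j(T)\ge\hat e_j(T)\ge e_j(T)+\min\{0,\ y_j(B)-e_j(B)\}.
\]
Therefore
\[
x_j(U\cup T)-e_j(U\cup T)\ge\min\{y_j(U)-e_j(U),\ y_j(U\cup B)-e_j(U\cup B)\}\ge0,
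\]
which is SD-IR. By stage 3, no improving cycle lies within one part. An improving cycle meeting several parts would yield one for $y$. So $x$ is SD-efficient.

Finally, suppose that $x_i'\sd_{R_i}x_i$. Then $y_i'$ weakly dominates $y_i$, so $y'=y$ by~\eqref{eq:firm} for stage 1. Hence $\hat e$ is the same in both runs. Since $i$ receives the same total of each part in both, $x_i'$ weakly dominates $x_i$ within every part. Condition~\eqref{eq:firm} for stage 3 gives $x'=x$. This completes the proof of Theorem~\ref{th:main}.
\end{proof}

\subsection{Two agents}

\begin{theorem}\label{th:two}
Let $\D$ be any domain of strict rankings. For markets with two agents and arbitrary endowments, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is an SD-IR, SD-efficient, and SD-strategyproof mechanism on $\D$.
\item There is an SD-IR, SD-efficient, and weakly SD-strategyproof mechanism on $\D$.
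\item $\D$ is sweep-free.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (iii)$\Rightarrow$(i) remains to be shown. Assume that $M=q(H)>0$, and put $\eta=1/(2M)$. Start from $e$ and repeat the following round. Simultaneously for all pairs $(a,b)$ such that agent 1 prefers $b$ and agent 2 prefers $a$, agent 1 gives $\eta\,x_1(a)x_2(b)$ units of $a$ for the same amount of $b$. Holdings stay nonnegative.

Each agent's amount of each of her top sets is nondecreasing. So the holdings converge to an SD-IR assignment, which is the outcome. The traded amounts tend to zero, so the limit has no improving cycle of length two. In a shortest improving cycle, each arc points to its agent's best house of the cycle, since otherwise there would be a chord. Different arcs thus belong to different agents, and the length is two. Hence the outcome is SD-efficient.

The agents are treated symmetrically, so let agent 1 report $R'$ instead of her true ranking $R$. Write $g\rhd h$ if $R$ prefers $g$ to $h$ and $R'$ prefers $h$ to $g$. This is a strict partial order. A set $U$ is an \emph{up-set} if $h\in U$ and $g\rhd h$ imply $g\in U$. Let $u$ and $v$ be the holdings of agent 1 after the same number of rounds under $R$ and $R'$. We prove by induction that
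\begin{equation}\label{eq:inv}
u(U)\ge v(U)\quad\text{for every up-set }U.
\end{equation}
Top sets of $R$ are up-sets, so SD-strategyproofness follows in the limit.

We use the finite form of Strassen's theorem~\cite{Str65}. If two measures on a finite poset have equal mass, and the first is at least the second on every up-set, then they are the marginals of a measure on pairs $(g,h)$ with $g\unrhd h$.

Assume~\eqref{eq:inv}, and let $\mu$ be such a measure for $(u-v)^+$ and $(v-u)^+$. Let $\pi$ be $\mu$ plus the mass $\min\{u,v\}$ on the diagonal. Let $\rho$ be the transpose of $\mu$ plus the mass $q-\max\{u,v\}$ on the diagonal. Then $\pi$ has marginals $u,v$, and $\rho$ has marginals $q-u,q-v$.

Fix an up-set $U$ and put $\delta=u(U)-v(U)$. Let $\sigma(a,b)$ and $\sigma'(a,b)$ be the indicators that the pair $(a,b)$ qualifies for trade under $R$ and under $R'$. The next round changes $\delta$ by
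\[
\eta\sum_{a,a',b,b'}\pi(a,a')\rho(b,b')\Bigl[\sigma(a,b)\bigl(1_U(b)-1_U(a)\bigr)-\sigma'(a',b')\bigl(1_U(b')-1_U(a')\bigr)\Bigr].
\]
Pairs with exactly one member in $U$ have mass $\delta$ under each of $\pi$ and $\rho$. The total masses of $\pi$ and $\rho$ add up to $M$, and the bracket is at least $-2$. So the terms containing such a pair contribute at least $-2\eta\delta M=-\delta$. It suffices to show that the bracket is nonnegative in every other term of positive weight. There $a\unrhd a'$ and $b'\unrhd b$, and only two cases can be nonzero.

Let $a,a'\notin U$ and $b,b'\in U$. We need $\sigma(a,b)\ge\sigma'(a',b')$, so suppose that $\sigma'(a',b')=1$. Then $R'$ has $b\succsim b'\succ a'\succsim a$. Since $U$ is an up-set, $R$ also puts both $b$ and $b'$ above both $a$ and $a'$. Agent 2 prefers $a'$ to $b'$. By Lemma~\ref{lem:block}(a) she prefers $a$ to $b'$, and by the same lemma she prefers $a$ to $b$. Hence $\sigma(a,b)=1$.

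Let $a,a'\in U$ and $b,b'\notin U$. We need $\sigma'(a',b')\ge\sigma(a,b)$, so suppose that $\sigma(a,b)=1$. Then $R$ has $b'\succsim b\succ a\succsim a'$. Since $U$ is an up-set, $R'$ also puts both $b$ and $b'$ above both $a$ and $a'$. Agent 2 prefers $a$ to $b$, and two uses of Lemma~\ref{lem:block}(a) show that she prefers $a'$ to $b'$. Hence $\sigma'(a',b')=1$.
\end{proof}

\subsection{Corollaries}

Call $\D$ a \emph{possibility domain} if it satisfies (i) of Theorem~\ref{th:main}. Neither corollary assumes minimal richness.

\begin{corollary}\label{cor:size}
A possibility domain of strict rankings has at most $2^{m-1}$ members. The possibility domains of this size are exactly the binary nested domains.
\end{corollary}

\begin{proof}
A possibility domain $\D$ is sweep-free. So each ranking of $H\setminus\{g\}$ has at most two extensions in $\D$, and the bound follows by induction. If the bound is attained, then it is attained by $\D|(H\setminus\{g\})$ for every $g$, and each ranking of that restriction has exactly two extensions. At least one of the two has the same first house. By induction, $\D$ is minimally rich, and hence it lies in a nested domain.

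A nested domain built from basic domains on $k_1,\dots,k_r$ parts has $\prod_t k_t$ rankings, where $\sum_t(k_t-1)=m-1$. This product equals $2^{m-1}$ if every $k_t$ is $2$, and is smaller otherwise.
\end{proof}

A domain is \emph{connected} if any two of its rankings are linked within it by successive transpositions of adjacent houses. The next statement is a counterpart, for exchange and weak strategyproofness, of the theorem of Liu and Zeng~\cite{LZ19}.

\begin{corollary}\label{cor:conn}
A connected domain of strict rankings is a possibility domain if and only if it is sweep-free. This holds if and only if the houses can be divided into tiers of at most two houses, with all rankings listing the tiers in the same order.
\end{corollary}

\begin{proof}
Let $\D$ be connected and sweep-free. If two of its rankings differ only in one pair, that pair is a block by Lemma~\ref{lem:block}(b). Two distinct such pairs $\{a,b\}$ and $\{b,c\}$ cannot exist: $b$ would always be between $a$ and $c$, and transposing $a$ and $b$ destroys this. By connectedness, these pairs and the remaining singletons are the required tiers. A domain with such tiers lies in a binary nested domain, so it is a possibility domain. Finally, every possibility domain is sweep-free.
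\end{proof}

We end with the scope of the results. The necessity of sweep-freeness uses the freedom in the choice of endowments. On a minimally rich domain, every house in the counterexample can be given supply one, by adding for each missing share an agent who owns it and ranks that house first. Every agent then owns at most one unit. We do not claim necessity when supplies and agents' totals must all equal one.

Two questions remain open for three or more agents. We have not shown that sweep-freeness is sufficient on every domain that is neither minimally rich nor connected. We also do not know which nested domains admit full SD-strategyproofness, beyond the rotation domains of Lemma~\ref{lem:rot}.

\begin{thebibliography}{99}
\bibitem{AS11} S.~Athanassoglou and J.~Sethuraman. House allocation with fractional endowments. \emph{International Journal of Game Theory}, 40:481--513, 2011.
\bibitem{Aziz15} H.~Aziz. An impossibility result for housing markets with fractional endowments. arXiv:1509.03915, 2015.
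\bibitem{BKP22} P.~Bir\'o, F.~Klijn, and S.~P\'apai. Balanced exchange in a multi-unit Shapley--Scarf market. Working paper, 2022.
\bibitem{BM01} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100:295--328, 2001.
\bibitem{DK13} V.~I. Danilov and G.~A. Koshevoy. Maximal Condorcet domains. \emph{Order}, 30:181--194, 2013.
\bibitem{Gal67} T.~Gallai. Transitiv orientierbare Graphen. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:25--66, 1967.
\bibitem{GT25} S.~Goel and Y.~Tamura. TTC domains. arXiv:2501.15422, version of November 2026.
\bibitem{Inada64} K.~Inada. A note on the simple majority decision rule. \emph{Econometrica}, 32:525--531, 1964.
\bibitem{Liu20} P.~Liu. Random assignments on sequentially dichotomous domains. \emph{Games and Economic Behavior}, 121:565--584, 2020.
\bibitem{LZ19} P.~Liu and H.~Zeng. Random assignments on preference domains with a tier structure. \emph{Journal of Mathematical Economics}, 84:176--194, 2019.
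\bibitem{MW21} V.~Manjunath and A.~Westkamp. Strategy-proof exchange under trichotomous preferences. \emph{Journal of Economic Theory}, 193:105197, 2021.
\bibitem{Roth82} A.~E. Roth. Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 9:127--132, 1982.
\bibitem{SS74} L.~Shapley and H.~Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1:23--37, 1974.
\bibitem{Son99} T.~S\"onmez. Strategy-proofness and essentially single-valued cores. \emph{Econometrica}, 67:677--689, 1999.
\bibitem{Spr91} Y.~Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. \emph{Econometrica}, 59:509--519, 1991.
\bibitem{Str65} V.~Strassen. The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics}, 36:423--439, 1965.
\bibitem{YZ20} J.~Yu and J.~Zhang. Efficient and fair trading algorithms in market design environments. arXiv:2005.06878, 2020.
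\end{thebibliography}

\end{document}
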